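# Stabilization of an anti-damped wave equation by extension of its domain: the exact limit in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an anti-damped wave equation can be stabilized by extending its domain, and how fast. We consider smooth real damping and potential of arbitrary sign and size, on a compact connected manifold of dimension at least two with Dirichlet conditions. The control is a static pointwise feedback $-a_1(x)u_t-q_1(x)u$ supported in a given open set. Unless this set contains the boundary, we make the usual assumption that geodesics have no contact of infinite order with the boundary. The infimum of the closed-loop growth bounds is the larger of two numbers: the largest *real* pole of the clamped uncontrolled part, and the growth rate along the rays trapped in it. Thus a Euclidean plant with no real pole can be given any decay rate by an arbitrarily thin surrounding layer, even if all its poles are unstable. For some plants this layer must itself contain anti-damping. We also obtain the optimal rate for strings with an anti-damped end, when the length of the extension is free.

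## I. Introduction

Anti-damping can give a wave equation infinitely many unstable poles. In one dimension, backstepping removes them, whether the anti-damping acts at the boundary [1] or in the domain [2], [3]. In higher dimension, Gramian feedbacks give arbitrary decay rates to controllable time-reversible systems [4]. These laws are nonlocal operators acting on the whole state.

Barreau, Gouaisbaut and Seuret [5] proposed a different design for a homogeneous string with an anti-damped end. Their controller is a second string, so that the closed loop is again a wave equation, on a larger domain. They suggested carrying this idea over to other PDEs. This raises a basic question: which plants can be stabilized in this way, and at what rate?

Such a controller is a choice of coefficients outside the plant, so the question belongs to the theory of damped waves. For nonnegative damping, the geometric control condition gives exponential decay [6], and Lebeau [7] expressed the rate in terms of the spectrum and the rays. Castro and Cox [8] obtained arbitrary rates for a conservative string by damping its whole length; see also [9]. Sign-changing damping can be stabilizing when it is small [10], and it creates real unstable poles when it is large [11], [12]. For parabolic equations, the relevant threshold is the principal eigenvalue of the uncontrolled region [13]. That mechanism says nothing about the non-real poles of a wave equation. To our knowledge, no earlier result decides stabilizability by localized pointwise feedback in the presence of large anti-damping.

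We show that non-real poles are never an obstruction. Theorem 1 gives the optimal growth bound in every dimension $d\ge2$, for smooth coefficients and under the standard hypothesis on boundary contacts. Only real poles and trapped rays enter the formula. The controller does not change the wave speed and may be confined to an arbitrarily thin layer. Theorem 2 gives the corresponding result for the anti-damped end of [5], with variable coefficients and an extension of free length.

The proof first uses an absorbing layer to leave finitely many unstable poles. A single stable scalar controller removes them. We write this controller as a damped string attached to an anti-damped mass, and compress both into a small ball by means of a potential. The main difficulty is to do so without creating new unstable poles at any frequency. Three ingredients are borrowed: propagation of defect measures [7], parity interlacing [14], and the principle of building active networks from passive ones and negative resistors [15]. The change of variable that compresses the string is classical in the theory of Krein strings [16].

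Section II states the problem. Section III contains the main theorem and its proof, and Section IV treats strings. Section V concerns robustness to the wave speed. Section VI gives examples.

**Notations:** We write $s=\sigma+i\tau$ and $\mathbb C_+=\{\sigma\ge0\}$, a closed half-plane. We set $x_+=\max(x,0)$ and $\sup\emptyset=-\infty$. Forms are bilinear, and $\|\cdot\|$ is the $L^2$ norm for the measure in use. A meromorphic function $\Phi$ is *real* if $\Phi(\bar s)=\overline{\Phi(s)}$.

## II. Problem Statement

Let $\mathcal M$ be a smooth compact connected Riemannian manifold of dimension $d\ge2$, with possibly empty boundary and volume $dv$. The plant is

$$
u_{tt}-\Delta u+a_0u_t+q_0u=F\ \text{ in }\mathcal M,\qquad u=0\ \text{ on }\partial\mathcal M, \tag{1}
$$

where $a_0,q_0$ are smooth and real. Let $\omega\subsetneq\mathcal M$ be nonempty and relatively open, and put $K=\mathcal M\setminus\omega$. The admissible feedbacks are

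$$
F=-a_1u_t-q_1u,\qquad a_1,q_1\in C^\infty(\mathcal M;\mathbb R)\text{ supported in }\omega. \tag{2}
$$

Domain extension is the case where $K$ is the closure of a domain $\Omega$ and $\omega$ is a layer around it. The layer is then an infinite-dimensional controller, which measures $\partial_nu$ on $\partial\Omega$ and imposes $u$ there.

**Assumption 1.** Either $\partial\mathcal M\subset\omega$, or no geodesic has a contact of infinite order with $\partial\mathcal M$.

A *ray* is a unit-speed generalized geodesic, reflected at the boundary. If $\partial\mathcal M\subset\omega$, only ordinary geodesics near $K$ will be used.

**Definition 1.** The number $\sigma_{\rm re}$ is the supremum of the $s\in\mathbb R$ for which some nonzero $u\in H^1_0(\mathcal M)$, vanishing a.e. on $\omega$, satisfies

$$
\int\big(|\nabla u|^2+(s^2+a_0s+q_0)|u|^2\big)\,dv\le0 . \tag{3}
$$

The number $\sigma_{\rm tr}$ is

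$$
\sigma_{\rm tr}=\inf_{T>0}\ \sup\Big\{-\frac1{2T}\int_0^Ta_0(x(t))\,dt\ :\ x\text{ is a ray and }x([0,T])\subset K\Big\}.
$$

Both numbers depend only on the plant on $K$. The geometric control condition means that no ray stays in $K$ beyond some fixed time. It gives $\sigma_{\rm tr}=-\infty$.

## III. Controller Design

### A. Existence, uniqueness and preliminary facts

Write $a=a_0+a_1$, $q=q_0+q_1$ and $P(s)=-\Delta+s^2+as+q$. By bounded perturbation, the closed loop generates a $C_0$-semigroup $S(t)$ on $H_0^1\times L^2$, normed by $(\|\nabla u\|^2+\|u\|^2+\|u_t\|^2)^{1/2}$. Its growth bound is $\gamma=\lim_{t\to\infty}t^{-1}\log\|S(t)\|$. Exponential stability means $\gamma<0$.

Two changes of unknown will be used.

*Shift.* Replacing $u$ by $e^{-\beta t}u$ replaces $(a,q)$ by $(a+2\beta,\ q+\beta a+\beta^2)$. It preserves the class (2) and subtracts $\beta$ from $\gamma$, $\sigma_{\rm re}$ and $\sigma_{\rm tr}$.

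*Weight.* Let $Z>0$ be smooth, with $Z-1$ supported in $\omega\setminus\partial\mathcal M$. Multiplication by $Z^{1/2}$ is unitary from $L^2(Z\,dv)$ to $L^2(dv)$. It transforms

$$
-Z^{-1}\operatorname{div}(Z\nabla\,\cdot\,)\quad\text{into}\quad-\Delta+Z^{-1/2}\Delta Z^{1/2}.
$$

The new potential is supported in $\omega$. Hence the measure $dm=Z\,dv$ is a free design parameter.

We use two known high-frequency results. See [7], [17], and, away from the boundary, [18] and [19, Ch. 5]. They are often stated for $a\ge0$ and $q=0$. The shift removes the sign condition, and a bounded potential does not affect them.

**(F1)** For every ray $x$ and every $T>0$, we have $\|S(T)\|\ge\exp\big(-\frac12\int_0^Ta(x(t))\,dt\big)$.

**(F2)** Let $U$ be relatively open, $\sigma_n\to\sigma$ and $\tau_n\to+\infty$. Let $u_n$ vanish on $U\cap\partial\mathcal M$, with $\|u_n\|_{L^2(U)}\le1$ and $\|P(s_n)u_n\|_{L^2(U)}=o(\tau_n)$. Then a subsequence has a positive measure $\mu$, of mass at most one, on the unit directions over $U$, with incident and reflected directions identified. Its projection to $U$ is the vague limit of $|u_n|^2dv$. If $\phi_t$ is the ray flow, then

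$$
\mu(\phi_tE)=\int_E\exp\Big(-\int_0^t(a+2\sigma)\circ\phi_{t'}\,dt'\Big)d\mu
$$

for every Borel set $E$ whose rays stay in $U$ between times $0$ and $t$. This statement is local. Away from the boundary, the metric and the weight may depend on $n$, provided they converge in $C^\infty_{\rm loc}$.

The case $\tau_n\to-\infty$ follows by complex conjugation.

**Lemma 1.** If $(1+|s|)\|u\|\le C\|P(s)u\|$ for all $s\in\mathbb C_+$ and $u\in H^2\cap H^1_0$, then $\gamma<0$.

**Proof.** The operator $P(s)$ is Fredholm of index zero, hence invertible. Integration by parts gives

$$
\|\nabla u\|^2\le C(1+|s|)^2\|u\|^2+\|P(s)u\|\,\|u\|. \tag{4}
$$

So $P(s)^{-1}$ is uniformly bounded from $L^2$ to $H^1_0$, and by transposition from $H^{-1}$ to $L^2$. The resolvent of the generator maps $(f,h)$ to

$$
u=P(s)^{-1}\big(h+(s+a)f\big),\qquad v=su-f=P(s)^{-1}(sh+\Delta f-qf).
$$

For $(f,h)$ in the unit ball, $u$, $v$ and $su$ are therefore bounded in $L^2$, and (4) bounds $\nabla u$. The Gearhart–Prüss theorem [20] concludes. ∎

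### B. Main theorem

**Theorem 1.** Under Assumption 1, the infimum of the growth bound of (1) over all feedbacks (2) is

$$
\boxed{\ \inf\gamma=\max(\sigma_{\rm re},\sigma_{\rm tr}).\ }
$$

In particular, an exponentially stabilizing feedback (2) exists if and only if $\sigma_{\rm re}<0$ and $\sigma_{\rm tr}<0$.

**Corollary 1.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let $a_0,q_0\in C^\infty(\overline\Omega;\mathbb R)$. Let $\mathcal M$ be the closure of any smooth bounded domain containing $\overline\Omega$. The infimum of $\gamma$ over all smooth real continuations of $a_0,q_0$ to $\mathcal M$ is the largest real $s$ for which

$$
-\Delta u+(s^2+a_0s+q_0)u=0
$$

has a nonzero solution in $H^1_0(\Omega)$. It is $-\infty$ if there is no such $s$.

Indeed, straight lines leave $\overline\Omega$, so $\sigma_{\rm tr}=-\infty$. The following argument, applied on $\Omega$, identifies $\sigma_{\rm re}$ with the largest real pole.

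**Proof of the lower bound in Theorem 1.** For real $s$, the lowest eigenvalue of the self-adjoint operator $P(s)$ is continuous in $s$ and positive for large $s$. It is nonpositive whenever (3) holds, because the feedback does not act on such a function $u$. It therefore vanishes at some $s'\ge s$, which is a closed-loop pole. Thus $\gamma\ge\sigma_{\rm re}$. This is the argument of [11], [12]. The inequality $\gamma\ge\sigma_{\rm tr}$ follows from (F1), since $a=a_0$ on $K$. ∎

By the shift, it remains to construct a stabilizing feedback when

$$
\sigma_{\rm re}<0,\qquad\sigma_{\rm tr}<0.
$$

We assume this for the rest of the section. Fix $x_0\in\omega\setminus\partial\mathcal M$ and let $r$ be the distance to $x_0$. Fix a closed ball $B=\{r\le r_0\}\subset\omega\setminus\partial\mathcal M$, with $r_0$ below the injectivity radius. Put $\mathcal M'=\mathcal M\setminus B$.

### C. An absorbing layer

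**Lemma 2.** There are $k\ge2$ and smooth real $a,q$, equal to $a_0,q_0$ near $K$ and to $k$ on $B$, with the following properties.

(i) For real $s\ge0$ and nonzero $u\in H^1(\mathcal M')$ vanishing on $\partial\mathcal M$,

$$
\int_{\mathcal M'}\big(|\nabla u|^2+(s^2+as+q)|u|^2\big)\,dv>0.
$$

(ii) Suppose that $\sigma_n\ge0$ is bounded and $|\tau_n|\to\infty$. Suppose that $u_n$ vanishes on $\partial\mathcal M$, $\|u_n\|_{L^2(\mathcal M')}\le1$ and $\|P(s_n)u_n\|_{L^2(\mathcal M')}=o(|\tau_n|)$. Then

$$
\limsup\int_{\mathcal M'}(1-a)_+|u_n|^2\,dv\le\tfrac12 .
$$

**Proof.** Let $d_K$ be the distance to $K$. Take a smooth $0\le\chi\le1$ that vanishes near $K$ and equals one on $\{d_K\ge\delta\}$. Set

$$
a=(1-\chi)a_0+k\chi,\qquad q=(1-\chi)q_0+k\chi,
$$

with $k\ge2+\|a_0\|_\infty+\|q_0\|_\infty$. Then $a\ge a_0$ and $q\ge q_0$.

Property (i) holds for all small $\delta$ and large $k$. Otherwise there are $\delta_n\to0$, $k_n\to\infty$, $s_n\ge0$ and $L^2$-normalized $u_n$ violating it. Then $s_n$ is bounded, $u_n$ is bounded in $H^1(\mathcal M')$, and $\int\chi_n|u_n|^2\to0$. A limit of $u_n$, extended by zero to $B$, is normalized, vanishes on $\omega$, and satisfies (3) for some $s\ge0$. This contradicts $\sigma_{\rm re}<0$.

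For (ii), put $C_0=1+\|a_0\|_\infty$. Since $\sigma_{\rm tr}<0$, there is $T$ such that $\int_0^Ta_0(x(t))\,dt>\log(4C_0)$ along every ray segment of length $T$ in $K$. By compactness, the same holds in $\{d_K\le3\delta\}$ for small $\delta$. Fix such a $\delta=T/J$, with $J$ an integer. Take it small enough that $U=\{d_K<4\delta\}$ avoids $B$, and also avoids $\partial\mathcal M$ if $\partial\mathcal M\subset\omega$.

Apply (F2) in $U$ to a subsequence realizing the upper limit. Partition the directions over $\{d_K\le\delta\}$ as follows. The set $E_j$, $1\le j\le J$, contains those for which $j$ is the first positive integer with $d_K(x(-j\delta))\ge2\delta$. The set $E_0$ contains the others.

Rays from $E_0$ stay in $\{d_K\le3\delta\}$ during $[-T,0]$, so $\mu(E_0)\le1/(4C_0)$. Rays from $E_j$ stay there during $[-j\delta,0]$, and $a=k$ along them during $[-j\delta,-(j-1)\delta]$. Hence $\mu(E_j)\le e^{C_0T-k\delta}$. For large $k$, the total mass over $\{d_K\le\delta\}$ is at most $1/(2C_0)$. Since $(1-a)_+$ is supported there and bounded by $C_0$, (ii) follows. ∎

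From now on we modify the coefficients only inside $B$.

### D. A scalar input and output

Use polar coordinates $(r,y)$ in $B$, and let $dy$ be the normalized measure on the unit sphere. Then $dv=r^{d-1}j\,dr\,dy$, where $j$ is smooth and positive on $B$. Put $r_1=r_0/2$. Choose a smooth positive weight $Z_0$ on $\mathcal M\setminus\{x_0\}$, equal to one outside a compact subset of the interior of $B$, such that

$$
dm_0:=Z_0\,dv=dr\,dy\qquad\text{for }0<r\le r_1.
$$

This singular weight gives the point $x_0$ a positive capacity. It will be regularized in Section III-F.

For $r\le r_1$, write $u=u^\circ+u^\perp$, where $u^\circ(r)=\int u\,dy$. On each sphere,

$$
|\partial_ru^\circ|^2\le\int|\nabla u|^2dy,\qquad\int|u^\perp|^2dy\le Cr^2\int|\nabla u|^2dy. \tag{5}
$$

Let $\mathcal V$ be the space of functions on $\mathcal M\setminus\{x_0\}$ with $u,\nabla u\in L^2(m_0)$ and $u=0$ on $\partial\mathcal M$. By (5), $u^\circ\in H^1(0,r_1)$. Thus

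$$
\theta(u)=u^\circ(0)
$$

is a continuous functional, and $\mathcal V$ embeds compactly in $L^2(m_0)$. Functions constant near $x_0$ are dense in $\mathcal V$: replace $u^\circ(r)$ by $u^\circ(\max(r,\varepsilon))$ and cut off $u^\perp$ at scale $\varepsilon$, using (5).

Put $\mathcal V_0=\ker\theta$ and

$$
b_s(u,v)=\int\big(\nabla u\cdot\nabla v+(s^2+as+q)uv\big)\,dm_0 .
$$

Call $s$ a *clamped pole* if some nonzero $u\in\mathcal V_0$ satisfies $b_s(u,\cdot)=0$ on $\mathcal V_0$. Call $u$ a *hidden mode* if moreover $b_s(u,\cdot)=0$ on all of $\mathcal V$.

The form $b_s$ is coercive for large real $s$. By the analytic Fredholm theorem, the clamped poles are discrete. For any other $s$, there is a unique $u_s\in\mathcal V$ with $\theta(u_s)=1$ and $b_s(u_s,\cdot)=0$ on $\mathcal V_0$. Define

$$
Y(s)=b_s(u_s,v)\quad\text{for any }v\in\mathcal V\text{ with }\theta(v)=1,\qquad\Phi(s)=Y(s)+s^2+s.
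$$

These are real meromorphic functions.

**Lemma 3.** One can add to $q$ a real function $V\in C_c^\infty(\{r_1<r<r_0\})$, with $|V|<1$, so that:

(i) there is no hidden mode with $s\in\mathbb C_+$;

(ii) $\Phi$ has no pole on $[0,\infty)$, and $|s|\le|\Phi(s)|\le C|s|^4$ for large $s\in\mathbb C_+$.

**Proof.** We start with estimates that are uniform in $V$. Let $u\in\mathcal V$ satisfy $P(s)u=0$ in $\mathcal M'$, with $s\in\mathbb C_+$. There is $R\ge1$ such that

$$
\tau^{-1}\operatorname{Im}b_s(u,\bar u)=\int(a+2\sigma)|u|^2dm_0\ge\tfrac14\|u\|^2\qquad\text{if }|\tau|\ge R. \tag{6}
$$

This is immediate for $\sigma\ge C_0$. For bounded $\sigma$, it follows by contradiction from Lemma 2(ii) and $a\ge1-(1-a)_+$. Also,

$$
\operatorname{Re}b_s(u,\bar u)\ge\|u\|^2\qquad\text{if }|\tau|\le R\text{ and }\sigma\text{ is large}. \tag{7}
$$

So the clamped poles in $\mathbb C_+$ lie in a disc independent of $V$. By Lemma 2(i) and positivity of the coefficients in $B$, none lies on $[0,\infty)$.

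Apply (6) and (7) to $u_s$, using $Y=b_s(u_s,\bar u_s)$. For large $s\in\mathbb C_+$ they give $|\Phi|\ge|s|$ and $\|u_s\|^2\le4|Y|$. Next let $\zeta(r)$ be a smooth cutoff with $0\le\zeta\le1$, equal to one near $0$ and supported in $[0,r_1)$. Integration by parts gives

$$
|Y|=|b_s(u_s,\zeta)|\le C|s|^2\|u_s\|.
$$

Hence $|Y|\le C|s|^4$, which proves (ii).

For (i), enlarge the disc so that its boundary contains no clamped pole when $V=0$. For $V$ small in the supremum norm, the total multiplicity of the clamped poles in the disc is constant [21]. Among these $V$, choose one that maximizes the number of distinct poles. Near it the poles cannot split. Each pole $\lambda_j(V)$ is then the mean of its cluster, and so depends analytically on $V$ along lines.

Consider the operator

$$
\mathcal T(s,V):\mathcal V_0\to\mathcal V',\qquad u\mapsto b_s(u,\cdot).
$$

It is Fredholm of index $-1$, and its kernel consists of the hidden modes. Within the neighbourhood just obtained, choose $V$ minimizing $\sum_j\dim\ker\mathcal T(\lambda_j(V),V)$. By upper semicontinuity, each of these dimensions is constant near this $V$.

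Suppose that $u\ne0$ is a hidden mode for $\lambda=\lambda_j(V)$. By the index formula, the space of $v\in\mathcal V$ with $b_\lambda(\cdot,v)=0$ on $\mathcal V_0$ has dimension at least two. It therefore contains some $v\ne0$ with

$$
\int(2\lambda+a)uv\,dm_0=0.
$$

Let $W\in C_c^\infty(\{r_1<r<r_0\})$ be real. Since the kernel has constant dimension, $u$ extends to a differentiable family of hidden modes for the potentials $V+tW$. Pair their equation with $v$ and differentiate at $t=0$. The derivative of the mode lies in $\mathcal V_0$, so it contributes nothing. The derivative of the pole contributes nothing by the choice of $v$. What remains is

$$
\int Wuv\,dm_0=0.
$$

As $W$ is arbitrary, $uv=0$ in the shell. Thus $u$ or $v$ vanishes on an open set. This contradicts elliptic unique continuation on the connected set $\mathcal M\setminus\{x_0\}$. ∎

We absorb $V$ into $q$.

### E. A string controller

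The next lemma is a version of the parity interlacing theorem [14].

**Lemma 4.** Let $\Phi$ be real and meromorphic near $\mathbb C_+$, with $c|s|\le|\Phi(s)|\le C|s|^4$ for large $s\in\mathbb C_+$ and some $c>0$. Suppose that each pole on $[0,\infty)$ has an even number of real zeros to its right, counted with multiplicity. Then there are $c_0>0$ and a real $f\in C_c^\infty(0,\infty)$ such that

$$
\Big|\Phi(s)+\int_0^\infty f(z)e^{-2sz}dz\Big|\ge c_0|s+1|\qquad(s\in\mathbb C_+). \tag{8}
$$

**Proof.** The function $\Phi$ has finitely many zeros $z_j$ and finitely many poles in $\mathbb C_+$. Put $\Pi(s)=\prod_j(s-z_j)/(s+1)$. This is a real polynomial in $1/(s+1)$. It equals one at infinity and is positive at the real poles.

Choose local branches of $\log\Pi$ at the poles and at infinity, symmetric under conjugation. Hermite interpolation gives a real polynomial $Q$ in $1/(s+1)$ such that $e^Q/\Pi-1$ vanishes at each pole to the order of that pole, and is $O(|s|^{-6})$ at infinity. Then

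$$
G=\Phi\,(e^Q/\Pi-1)
$$

is holomorphic near $\mathbb C_+$ and is $O(|s|^{-2})$. The function $\Phi+G=\Phi e^Q/\Pi$ has no zero in $\mathbb C_+$. Hence its modulus is at least $2c_0|s+1|$ for some $c_0>0$.

By the Paley–Wiener theorem, $G$ is the Laplace transform of a real $L^2$ function. The translates $G(\cdot+\delta)$ are transforms of $L^1$ functions and converge uniformly to $G$ on $\mathbb C_+$. So $G$ is within $c_0$ of the transform of a real function in $C_c^\infty(0,\infty)$. ∎

Apply Lemma 4 to the function $\Phi$ of Lemma 3, and put $p(z)=e^{2z}f(z)$. We attach to $x_0$ an anti-damped unit mass and a damped string of impedance $\Lambda$ and length $L$. The state space is

$$
\mathcal W=\{(u,w)\in\mathcal V\times H^1(0,L):\theta(u)=w(0)\},
$$

and the form is

$$
\begin{aligned}
\mathcal B_s\big((u,w),(v,\tilde w)\big)={}&b_s(u,v)+\big(s^2+s-\Lambda(s+1)\big)\theta(u)\theta(v)\\
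&+\int_0^L\Big(\Lambda w'\tilde w'+\big(\Lambda(s+1)^2+p\big)w\tilde w\Big)dz .
\end{aligned} \tag{9}
$$

**Lemma 5.** For suitable $\Lambda$ and $L$, the kernel of $\mathcal B_s$ is trivial for every $s\in\mathbb C_+$.

**Proof.** Take $\Lambda>0$ with $\Lambda\ge2\|p\|_\infty$, and $L\ge1$ beyond the support of $p$. Put $\lambda=s+1$ and

$$
w_0(z)=\frac{\cosh\lambda(L-z)}{\cosh\lambda L}.
$$

Then $|w_0(z)|\le3e^{-z}$. An element $(u,w)$ of the kernel satisfies $-w''+\lambda^2w=-pw/\Lambda$ and $w'(L)=0$. Since $|\lambda^2+\xi^2|\ge1$ for real $\xi$, the inverse of $\lambda^2-\partial_z^2$ with Dirichlet–Neumann conditions has norm at most one. Therefore

$$
\|w-w(0)w_0\|\le\|p\|_\infty\|w\|/\Lambda,\qquad\|w\|\le6|w(0)|.
$$

If $w(0)=0$, then $w=0$, and $u=0$ by Lemma 3(i).

Otherwise, normalize $w(0)=1$. Then $b_s(u,\cdot)=0$ on $\mathcal V_0$. The number $s$ is not a clamped pole. Indeed, a corresponding eigenfunction would annihilate both $\mathcal V_0$ and $u$ under $b_s$, and would be hidden. So $u=u_s$, and testing with $(u,w_0)$ gives

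$$
0=\Phi(s)+\int pw_0^2\,dz+\Lambda\lambda(\tanh\lambda L-1)+\int p(w-w_0)w_0\,dz. \tag{10}
$$

The last term has modulus at most $18\|p\|_\infty^2/\Lambda$. Fix $\Lambda$ so that this is below $c_0/4$. As $L\to\infty$, uniformly on $\mathbb C_+$, we have $\tanh\lambda L\to1$ and $\int pw_0^2\,dz\to\int fe^{-2sz}dz$. For large $L$, (10) contradicts (8). ∎

### F. Realization by pointwise coefficients

We now approximate (9) by smooth wave equations on $\mathcal M$. For $r\ge r_1$ we keep $m_0,a,q$. For $r\le r_1$ we take $dm_\varepsilon=N_\varepsilon(r)\,dr\,dy$ and radial coefficients $a_\varepsilon,q_\varepsilon$, defined in three zones.

*The mass: $\varepsilon^2\le r\le r_1$.* Put $\psi(\rho)=(1+\rho)^{-2}$, so that $\int_0^\infty\psi=1$. Choose a real $\eta\in C_c^\infty(1,2)$ with $\int\eta\psi=1$. With the cutoff $\zeta$ of Lemma 3, set

$$
\begin{aligned}
N_\varepsilon&=1+\varepsilon^{-1}\psi(r/\varepsilon)\zeta(r),\\
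a_\varepsilon&=k+(1-\Lambda-k)\eta(r/\varepsilon),\\
q_\varepsilon&=k-(\Lambda+k)\eta(r/\varepsilon).
\end{aligned}
$$

The restrictions of the following measures to this zone converge weakly on $[0,r_1]$:

$$
\begin{aligned}
N_\varepsilon\,dr&\rightharpoonup dr+\delta_0,\\
a_\varepsilon N_\varepsilon\,dr&\rightharpoonup k\,dr+(1-\Lambda)\delta_0,\\
q_\varepsilon N_\varepsilon\,dr&\rightharpoonup k\,dr-\Lambda\delta_0 .
\end{aligned} \tag{11}
$$

*The string.* Choose smooth positive functions $n_\varepsilon$ on $[0,L]$ with

$$
\int_0^Ln_\varepsilon\,dz<\varepsilon^2,\qquad n_\varepsilon^2\,dz\rightharpoonup dz .
$$

A very small constant plus many equally spaced, tall and narrow bumps has these properties. Parametrize the zone by $r(z)=\varepsilon^2-\int_0^zn_\varepsilon$, and set

$$
N_\varepsilon(r(z))=\Lambda n_\varepsilon(z),\qquad a_\varepsilon=2,\qquad q_\varepsilon=1+p(z)/\Lambda .
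$$

In this variable,

$$
N_\varepsilon|\partial_ru^\circ|^2\,|dr|=\Lambda|\partial_zu^\circ|^2dz,\qquad N_\varepsilon\,|dr|=\Lambda n_\varepsilon^2\,dz. \tag{12}
$$

Adjust $n_\varepsilon,a_\varepsilon,q_\varepsilon$ on arbitrarily short end intervals so that the junction at $z=0$ is smooth and $N_\varepsilon=1$ near $z=L$. This can be done with $a_\varepsilon,q_\varepsilon\in[1,k]$ on those intervals, and without changing the limits.

*The core: $r\le r(L)$.* Take $a_\varepsilon=2$ and $q_\varepsilon=1$. Take $N_\varepsilon$ smooth and nondecreasing, equal to a positive multiple of $r^{d-1}$ near $0$ and to one near $r(L)$.

The weight $Z_\varepsilon=dm_\varepsilon/dv$ is now smooth and positive on $\mathcal M$. By Section III-A, these coefficients define the admissible feedback

$$
a_1=a_\varepsilon-a_0,\qquad q_1=q_\varepsilon+Z_\varepsilon^{-1/2}\Delta Z_\varepsilon^{1/2}-q_0. \tag{13}
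$$

The functions $a_\varepsilon,q_\varepsilon$ are bounded uniformly in $\varepsilon$. Inside $B$, the function $(1-a_\varepsilon)_+$ is supported in the shell $\{\varepsilon\le r\le2\varepsilon\}$.

**Proposition 1.** For all small $\varepsilon$, the feedback (13) is exponentially stabilizing.

**Proof.** We work in the weighted form, and an index $n$ refers to $\varepsilon=\varepsilon_n$. If the claim fails, Lemma 1 gives $\varepsilon_n\to0$, $s_n\in\mathbb C_+$ and $u_n$ such that

$$
P_n(s_n)u_n=F_n,\qquad\|u_n\|=1,\qquad\|F_n\|\le(1+|s_n|)/n,
$$

with norms in $L^2(m_n)$. Pair the equation with $\bar s_n\bar u_n$ and take real parts:

$$
\sigma_n\Big(\|\nabla u_n\|^2+|s_n|^2+\int q_n|u_n|^2dm_n\Big)+|s_n|^2\int a_n|u_n|^2dm_n\le|s_n|\,\|F_n\|.
$$

Thus $\sigma_n$ is bounded. As in (4), $\|\nabla u_n\|\le C(1+|s_n|)$. We pass to subsequences freely.

**Bounded frequencies: $s_n\to s\in\mathbb C_+$.** On $\{r\ge\varepsilon_n^2\}$ we have $m_n\ge m_0$. So $u_n$ converges to some $u\in\mathcal V$, weakly in $H^1$ and strongly in $L^2$ on compact sets avoiding $x_0$.

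By (5), the functions $u_n^\circ(\max(r,\varepsilon_n^2))$ are bounded in $H^1(0,r_1)$. They converge uniformly to $u^\circ$. By (12), the functions $w_n(z)=u_n^\circ(r(z))$ are then bounded in $H^1(0,L)$. They converge weakly and uniformly to some $w$ with $w(0)=\theta(u)$.

No mass is lost in this limit. First, (5) gives $\int_{r<\delta}|u_n^\perp|^2dm_n\le C\delta^2$. Second, in the core, monotonicity of $N_n$ and the Cauchy–Schwarz inequality give

$$
N_n(r)\,|u_n^\circ(r)-w_n(L)|^2\le\varepsilon_n^2\|\nabla u_n\|^2 .
$$

Since $N_n\le1$ there, the mass of the core tends to zero. Hence (11) and (12) imply

$$
\|u\|^2_{L^2(m_0)}+|\theta(u)|^2+\Lambda\|w\|^2=1 .
$$

Let $(v,\tilde w)\in\mathcal W$, with $v$ constant near $x_0$. Test the equation with the function equal to $v$ for $r\ge\varepsilon_n^2$, to $\tilde w(z)$ in the string, and to $\tilde w(L)$ in the core. Near $x_0$ this function is radial, so only $u_n^\circ$ contributes there. By (11) and (12), the limit is

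$$
\mathcal B_s\big((u,w),(v,\tilde w)\big)=0.
$$

These test pairs are dense in $\mathcal W$. This contradicts Lemma 5.

**Unbounded frequencies: $|\tau_n|\to\infty$.** The imaginary part of the equation paired with $\bar u_n$ gives $\int(a_n+2\sigma_n)|u_n|^2dm_n\to0$. Consequently,

$$
\liminf\int(1-a_n)_+|u_n|^2dm_n\ge1 .
$$

By Lemma 2(ii), the contribution of $\mathcal M'$ is at most $1/2$ in the limit. A contradiction therefore follows from

$$
\int_{\varepsilon_n\le r\le2\varepsilon_n}|u_n|^2dm_n\to0. \tag{14}
$$

To prove (14), set

$$
U_n(X)=u_n(\exp_{x_0}(\varepsilon_nX)),\qquad\rho=|X|,\qquad\kappa_n=\varepsilon_n|\tau_n|.
$$

In $C^\infty_{\rm loc}(\mathbb R^d\setminus\{0\})$, the rescaled metric tends to the Euclidean metric and $m_n$ tends to $\psi(\rho)\,d\rho\,dy$. Let $\Delta_n$ be the rescaled weighted Laplacian. In the corresponding norms,

$$
\|U_n\|\le1,\qquad\|\nabla U_n\|\le C\kappa_n,\qquad\|(\Delta_n+\kappa_n^2)U_n\|\le C\varepsilon_n\kappa_n. \tag{15}
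$$

There are three cases.

*Case $\kappa_n\to\infty$.* Apply (F2) with zero damping. The resulting measure $\mu$ is finite, and invariant under straight-line motion that avoids the origin. Let $E$ be the set of unit directions $(X,\xi)$ with $1\le|X|\le2$ and $X\cdot\xi\ge0$. Its forward rays avoid the origin. The sets $\phi_{5j}E$, $j\ge0$, are disjoint and have equal mass, so $\mu(E)=0$. Backward motion treats the directions with $X\cdot\xi\le0$. This proves (14).

*Case $\kappa_n\to\kappa\in(0,\infty)$.* By (15), $U_n\to U$ in $L^2_{\rm loc}$, where $U\in L^2(\psi\,d\rho\,dy)$ solves

$$
-\psi^{-1}\partial_\rho(\psi\,\partial_\rho U)-\rho^{-2}\Delta_yU=\kappa^2U .
$$

Take the coefficient of a spherical harmonic with eigenvalue $\nu$, and divide it by $1+\rho$. The result is a square-integrable solution of

$$
-h''+\Big(\frac2{(1+\rho)^2}+\frac\nu{\rho^2}\Big)h=\kappa^2h .
$$

The potential is integrable at infinity. Every nonzero solution is therefore asymptotic to a nonzero combination of $e^{\pm i\kappa\rho}$, and is not square-integrable. Thus $U=0$, which proves (14).

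*Case $\kappa_n\to0$.* By (15), $U_n$ tends in $L^2_{\rm loc}$ to a constant $U$, because $\mathbb R^d\setminus\{0\}$ is connected. Fix a small $\delta>0$. Define a radial function $v_n$ as follows:

- it equals one for $\varepsilon_n^2\le r\le\delta$ and decreases affinely to zero at $r=2\delta$;
- it equals $(1-z/\delta)_+$ in the string;
- it vanishes elsewhere.

By (12), $\|v_n\|+\|\nabla v_n\|\le C_\delta$. Testing the equation with $v_n$ gives $s_n^2\int u_nv_n\,dm_n=O(|s_n|)$. Hence $\int u_nv_n\,dm_n\to0$.

The region $\delta\le\rho\le1/\delta$ contributes $U\int_\delta^{1/\delta}\psi$ in the limit. The rest of the support of $v_n$ has limiting measure at most $(\Lambda+4)\delta$. By the Cauchy–Schwarz inequality,

$$
(1-2\delta)|U|\le\sqrt{(\Lambda+4)\delta}.
$$

Letting $\delta\to0$ gives $U=0$, and (14) follows. ∎

This completes the proof of Theorem 1.

**Remark 1.** The slow tail of $\psi$ is what lets the mass behave as a single oscillator. Its internal vibrations escape from the anti-damped shell before they can grow. The internal vibrations of the string need no analysis, because its damping is positive.

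## IV. Strings with an Anti-Damped End

Consider now the plant of [5], with unit speed and with smooth real lower-order coefficients added:

$$
u_{tt}-u_{xx}+a_0u_t+q_0u=0\ \text{ on }(0,1),\qquad u_x(0,t)=gu_t(0,t)+g_1u(0,t). \tag{16}
$$

Here $g,g_1\in\mathbb R$ and $g\ne-1$, the usual condition for well-posedness. An *extension* is a smooth real continuation $a,q$ of the coefficients to some interval $[0,\ell]$, $\ell>1$, closed by

$$
u_x(\ell,t)=-hu_t(\ell,t)-h_1u(\ell,t),\qquad h\ge0,\quad h_1\in\mathbb R.
$$

The growth bound is taken in $H^1\times L^2$. Let $\varphi(x,s)$ solve

$$
\varphi''=(s^2+as+q)\varphi,\qquad\varphi(0)=1,\quad\varphi'(0)=gs+g_1.
$$

Put $\iota=0$ if $g>-1$, and $\iota=1$ if $g<-1$.

**Theorem 2.** The infimum of the growth bound over all extensions of (16) is

$$
\sigma_*=\sup\{s\in\mathbb R:\varphi(\cdot,s)\text{ has more than }\iota\text{ zeros in }(0,1]\}.
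$$

**Proof.** Put $A(x)=\frac12\int_0^xa$. The standard asymptotics, as $|s|\to\infty$ in $\mathbb C_+$, are

$$
\begin{aligned}
2\varphi&=(1+g)e^{sx+A}+(1-g)e^{-sx-A}+o(e^{\sigma x}),\\
2\varphi'/s&=(1+g)e^{sx+A}-(1-g)e^{-sx-A}+o(e^{\sigma x}).
\end{aligned} \tag{17}
$$

For real $s$, let $\vartheta(x,s)$ be the continuous Prüfer angle, with $\cot\vartheta=\varphi'/\varphi$ and $\vartheta(0,s)\in(0,\pi)$.

*Lower bound.* Define $\vartheta_*(s)\in(0,\pi)$ by $\cot\vartheta_*=-hs-h_1$. For large real $s$ we have $s^2+as+q>0$, so $\varphi$ has at most one zero. By (17), it has exactly $\iota$ zeros, and $\vartheta(\ell,s)<\iota\pi+\vartheta_*(s)$.

If $\varphi(\cdot,s_0)$ has more than $\iota$ zeros in $(0,1]$, then $\vartheta(\ell,s_0)>(\iota+1)\pi$. Hence $\vartheta(\ell,s)=\iota\pi+\vartheta_*(s)$ for some $s>s_0$. This $s$ is a closed-loop pole.

*Upper bound.* The shift preserves the class of plants and extensions. So it suffices to stabilize when $\sigma_*<0$.

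Continue the coefficients to $[0,\ell_0]$, $\ell_0=1+\delta$, so that they vanish near $\ell_0$ and are bounded independently of $\delta$. For small $\delta$, the function $\varphi(\cdot,s)$ has at most $\iota$ zeros in $(0,\ell_0]$ for every $s\ge0$. For bounded $s$, this follows from $\vartheta(1,s)<(\iota+1)\pi$ and compactness. For large $s$, it follows from $s^2+as+q>0$ and (17) at $x=1$.

Add to $a$ a nonnegative bump in $(1,\ell_0)$, large enough that $|1+g|e^{2A(\ell_0)}>|1-g|$. By Sturm comparison, this adds no zeros for $s\ge0$. Set

$$
\Phi(s)=\frac{\varphi'(\ell_0,s)+s\varphi(\ell_0,s)}{\varphi(\ell_0,s)}.
$$

By (17), $|\Phi(s)|$ is comparable to $|s|$ at infinity in $\mathbb C_+$. The numerator and denominator have no common zero.

A pole on $[0,\infty)$ can occur only if $\iota=1$ and $\ell_0$ is the first zero of $\varphi(\cdot,s)$. The numerator is negative at such a pole, and it is also negative for large real $s$. So the parity condition of Lemma 4 holds. We obtain $c_0$ and $f$, with $f$ supported in some interval $(0,L)$.

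On the remaining segment $z=x-\ell_0\in[0,L]$, use

$$
Zu_{tt}-Z'u_t-(Zu_z)_z+fu=0,\qquad u_z(L,t)=-u_t(L,t).
$$

Here $Z$ is smooth and positive, equal to one near $0$ and constant near $L$. We choose it so that $\varepsilon=\int_0^LZ^{-1}dz$ is small. Multiplication by $Z^{1/2}$ turns this into an extension with $h=1$ and $h_1=0$.

For an eigenfunction with $s\in\mathbb C_+$, put $y=Z(su+u')$. As functions of $z$,

$$
u'=-su+y/Z,\qquad y'=sy+fu,\qquad y(L)=0.
$$

Thus $\|y\|_\infty\le\|f\|_1\|u\|_\infty$ and $\|u-u(0)e^{-sz}\|_\infty\le\varepsilon\|y\|_\infty$. If $\varepsilon\|f\|_1\le1/2$, it follows that $\|u\|_\infty\le2|u(0)|$ and

$$
\Big|y(0)+u(0)\int fe^{-2sz}dz\Big|\le2\varepsilon\|f\|_1^2|u(0)|.
$$

If $u(0)=0$, the eigenfunction vanishes identically. Otherwise $y(0)/u(0)=\Phi(s)$, which contradicts (8) for small $\varepsilon$. So the closed loop has no pole in $\mathbb C_+$.

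Finally, apply (17) to the complete extension. The Wronskian $\varphi'(\ell)+s\varphi(\ell)$ has modulus at least $c|s|e^{\sigma\ell}$ for large $s\in\mathbb C_+$. The Green function is therefore $O(|s|^{-1})$, and off the diagonal each derivative costs a factor $|s|$. The inverse of the stationary problem is thus $O(|s|^{-1})$ on $L^2$, $O(1)$ from $L^2$ to $H^1$ and from $(H^1)'$ to $L^2$, and $O(|s|)$ from $(H^1)'$ to $H^1$. These bounds give a bounded resolvent on $\mathbb C_+$, and [20] concludes. ∎

## V. Robustness Analysis

One motivation of [5] was tolerance to errors in the wave speed. The multidimensional extension retains a local form of this property.

**Proposition 2.** In Theorem 1, assume that $\partial\mathcal M\subset\omega$, and let $\beta>\max(\sigma_{\rm re},\sigma_{\rm tr})$. There are a ball $B\subset\omega$ and a single feedback (2) that gives $\gamma<\beta$ for every metric sufficiently close to the nominal one in the $C^\infty$ topology and equal to it on $B$.

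**Proof.** By the shift, take $\beta=0$. Suppose the claim is false. Then, for each large $n$, the design (13) with $\varepsilon=1/n$ fails for some metric that equals the nominal one on $B$ and is within $1/n$ of it in $C^n$.

Repeat the proof of Proposition 1 with these metrics. The limit at bounded frequencies is still (9). Lemma 2(ii) remains valid, because its set $U$ avoids the boundary and (F2) then allows converging metrics. The argument inside $B$ is unchanged. We reach the same contradiction. ∎

## VI. Examples

### A. Uniform anti-damping

In Corollary 1, take $u_{tt}-\Delta u-2\alpha u_t=0$ with $\alpha>0$. Let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues of $\Omega$. The clamped plant has the poles $\alpha\pm\sqrt{\alpha^2-\mu_j}$, all of which are unstable. For every surrounding layer, however thin,

$$
\inf\gamma=\begin{cases}-\infty,&\alpha^2<\mu_1,\\ \alpha+\sqrt{\alpha^2-\mu_1},&\alpha^2\ge\mu_1.\end{cases}
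$$

For the unit ball of $\mathbb R^3$, every decay rate is attainable when $\alpha<\pi$, and no layer stabilizes when $\alpha\ge\pi$.

More generally, under Assumption 1 and the geometric control condition, every rate is attainable if $4q_0\ge a_0^2$ on $K$. Indeed, (3) is then impossible.

### B. The homogeneous string

For $a_0=q_0=g_1=0$ in (16), we have $\varphi=\cosh sx+g\sinh sx$. Theorem 2 gives $\sigma_*=-\infty$ for every anti-damped case $g<0$, $g\ne-1$. For $g>1$ it gives $\sigma_*=-\operatorname{artanh}(1/g)$.

The first example of [5] has $g=3$ and reports the decay rate $0.157$, with convergence in position. The supremum of the rates over all extensions is $\frac12\log2\approx0.347$.

### C. A plant that needs an anti-damped controller

The construction places anti-damping inside the controller. This cannot be avoided in general.

**Proposition 3.** For any $\Omega$ and $\mathcal M$ as in Corollary 1, there is a plant with $\inf\gamma=-\infty$ for which every extension with $a\ge0$ outside $\Omega$ has a pole with positive real part.

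**Proof.** Let $D\Subset\Omega$ be a ball, with first Dirichlet eigenpair $(\mu_D,u_D)$. Take $a_0\in C_c^\infty(\Omega)$ with $|a_0|\le1$ and $a_0=-1$ on $D$. Take $q_0=1+n\chi$, where $\chi\ge0$ is smooth and vanishes exactly on $\overline D$. Then $4q_0\ge a_0^2$, so $\inf\gamma=-\infty$.

The number $\lambda=\frac12+i\sqrt{\mu_D+3/4}$ is a pole of the problem clamped on $D$. Take a small closed disc centred at $\lambda$, contained in $\{\sigma>0,\tau>0\}$, and containing no other such pole. Suppose that, along a sequence $n\to\infty$, there are extensions with $a\ge0$ outside $\Omega$ and no pole in this disc.

We claim that $P_n(s)^{-1}$ is bounded in $L^2$ on the boundary circle, uniformly in $n$. Otherwise there are normalized $u_n$ and points $s_n$ on the circle with $P_n(s_n)u_n\to0$. Imaginary parts give $\int(a+2\sigma_n)|u_n|^2\to0$. So a fixed positive mass remains on the support of $a_0$.

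Testing with $\zeta^2\bar u_n$, for real $\zeta\in C_c^\infty(\Omega)$, gives

$$
\int\zeta^2\big(|\nabla u_n|^2+n\chi|u_n|^2\big)\le C_\zeta .
$$

A subsequence therefore converges in $L^2_{\rm loc}(\Omega)$ to a nonzero element of $H^1_0(D)$. This limit is an eigenfunction for a pole on the circle, which is impossible. The claim follows.

By the maximum principle for holomorphic functions, $P_n(\lambda)^{-1}u_D$ is bounded in $L^2$, where $u_D$ is extended by zero. The same compactness argument yields $u\in H^1_0(D)$ with $(-\Delta-\mu_D)u=u_D$. Pairing with $u_D$ gives a contradiction. Any sufficiently large $n$ therefore provides the required plant. ∎

## VII. Conclusion

For smooth wave equations in dimension at least two, under Assumption 1, real poles and trapped rays are the only obstructions to stabilization by static pointwise feedback. Together they give the exact optimal growth bound. In particular, the domain extension of [5] stabilizes a Euclidean plant with interior anti-damping exactly when its clamped problem has no pole on $[0,\infty)$.

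The feedbacks constructed here have very large contrast, and the proof gives no bound on their size or on the transient overshoot. Finding the best rate under such bounds remains open. Boundary anti-damping has been treated only for strings, and no robustness to feedback delays is claimed.
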